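\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Scl}{\mathcal{S}}
\newcommand{\Pcl}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On the Oracle Complexity of Relatively Smooth and Polynomial Optimization over Riemannian Manifolds}
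\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of $f$ and $\nabla f$ a randomized algorithm needs to find a point with Riemannian gradient norm at most $\epsilon$ on a known closed submanifold of $\R^n$. The objective has bounded initial gap and is smooth, in the two-sided sense, relative to $h(x)=\frac1p\|x\|^p+\frac12\|x\|^2$, where $p$ is even. We prove that the worst-case complexity is $\Theta(\epsilon^{-p})$. The lower bound holds already on $\R^n$. It also holds for polynomial objectives, on a product of plane curves that depends on $\epsilon$. For polynomials on $\R^n$ and $p\ge4$, the complexity drops to $\epsilon^{-2p/3}$, up to one logarithmic factor. For the quartic reference function, the two exponents are $4$ and $8/3$. Along the way we show that finding an $\epsilon$-KKT point of a nonconvex quadratic over a known box takes $\Omega(\epsilon^{-2})$ queries, so that the projected gradient method is optimal in high dimension. All lower bounds allow exact arithmetic and arbitrary query points, and they hold in dimension polynomial in $1/\epsilon$.
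\end{abstract}

\section{Introduction}
This paper concerns the number of gradients needed to find an approximate stationary point of the problem
\begin{equation}\label{eq.main}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x)\\
\operatorname{s.t.}\quad & x\in\M .
\end{aligned}
\end{equation}
Here $\M$ is a smooth embedded submanifold that is closed as a subset of $\R^n$ and contains the starting point $0$. It need not be compact, and $\M=\R^n$ is allowed. The function $f$ may be nonconvex, and its gradient need not be Lipschitz continuous. We call $x\in\M$ \emph{$\epsilon$-stationary} if $\|\grad f(x)\|\le\epsilon$, where $\grad f(x)$ is the projection of $\nabla f(x)$ onto the tangent space at $x$.

\citet{he2025} brought relative smoothness \citep{bauschke2017,lu2018} to this setting. They showed that their Riemannian Bregman gradient methods produce a step of length at most $\epsilon$ within $\Oh(\epsilon^{-2})$ iterations. Their main applications are quartic polynomials, paired with a quartic reference function. This result leaves the worst-case cost of \eqref{eq.main} undetermined, for two reasons. The hidden constant comes from a compactness argument and depends on the instance. Also, far from the origin a short Bregman step does not imply a small Riemannian gradient, which is the quantity monitored in their experiments.

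We ask what the worst-case cost is, and whether relative smoothness captures it for the polynomials that motivate the theory. Throughout, $p\ge2$ is a fixed even integer and
\[
h(x)\triangleq\frac1p\|x\|^p+\frac12\|x\|^2 .
\]

\begin{definition}[Problem classes]\label{def.class}
The class $\Scl_p(\M)$ consists of the $C^2$ functions $f:\R^n\to\R$ such that
\[
f(0)=0,\qquad \inf_{\M}f\ge-1,\qquad -\nabla^2h(x)\preceq\nabla^2f(x)\preceq\nabla^2h(x)\quad\text{for all }x\in\R^n .
\]
The class $\Pcl_p(\M)$ consists of the polynomials of degree at most $p$ in $\Scl_p(\M)$.
\end{definition}

Thus the relative smoothness constant and the initial gap are normalized to one. Every polynomial of degree at most $p$ that is bounded below on $\M$ lies in $\Pcl_p(\M)$ after subtracting a constant and multiplying by a positive one.

\subsection{Motivating examples}
\paragraph{Factorized low-rank recovery.} Phase retrieval and quadratic sensing minimize the loss $\sum_j(\|X^\top y_j\|^2-c_j)^2$ over a vector or a matrix factor $X$. This is a nonnegative quartic on a linear space. It is a standard application of the reference function with $p=4$ \citep{bolte2018,he2025}.

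\paragraph{Polynomials on curved sets.} Discretized Kohn--Sham models and tensor approximation problems minimize a polynomial over a manifold. The manifold is known in advance, and the data enter only through the objective. A lower bound for such problems should hide information in the polynomial alone.

\paragraph{Quadratic programs with bounds.} The simplest nonconvex problem with a polynomial objective and a known nonlinear feasible set is a quadratic program over a box. The projected gradient method finds an $\epsilon$-KKT point with $\Oh(\epsilon^{-2})$ matrix--vector products. Without constraints, a constant Hessian permits acceleration, and one may ask whether it still does here.

\subsection{Related works}
\paragraph{Relatively smooth optimization.} \citet{bolte2018} analyzed the Bregman proximal gradient method with nonconvex objectives and constraints. \citet{zhang2024} pointed out the mismatch between Bregman stationarity measures and the gradient norm, and distinguished instance-dependent from worst-case bounds for Bregman methods. For convex problems, \citet{dragomir2022} proved that Bregman gradient methods cannot be accelerated for general reference functions, while \citet{dragomir2023} obtained faster methods for convex quartics. On manifolds, \citet{boumal2019} established the rate $\Oh(\epsilon^{-2})$ under a Lipschitz-type condition. \citet{criscitiello2023} improved it under higher-order smoothness and curvature bounds.

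\paragraph{Lower bounds for stationary points.} \citet{carmon2020} proved the bound $\Omega(\epsilon^{-2})$ for Lipschitz gradients. \citet{carmon2021} treated higher-order smoothness with a chain of quadratic springs and degenerate wells, which is the ancestor of our chain in Section~\ref{sec.flat}. For Lipschitz third derivatives, \citet{zhou2026} obtained the sharp deterministic exponent $5/3$, matching \citet{carmon2017}, and \citet{zhang2026} obtained matching randomized bounds. The latter construction also combines path Laplacians with a quartic well, but its potential is polynomial only on a bounded core. With constraints, \citet{barrier2026} shows that deterministic methods that use objective and proximal oracles need $\Omega(\epsilon^{-2})$ calls despite higher-order smoothness. It leaves randomized methods, and other forms of access to the feasible set, as open directions.

\paragraph{Lower bounds for matrix queries.} Spiked random matrices were used to prove query lower bounds for eigenvector problems by \citet{simchowitz2018}, and to limit first-order estimation with a bounded number of iterations by \citet{celentano2020}. Rotational invariance underlies the bounds for linear systems of \citet{braverman2020} and \citet{chewi2023}. We borrow both ideas and apply them to long chains of coupled problems.

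\subsection{Main contributions}
We determine the randomized complexity of the classes in Definition~\ref{def.class}, in the worst case over the dimension, as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Relatively smooth, $\Scl_p(\M)$ & Polynomial, $\Pcl_p(\M)$\\
\midrule
Worst closed manifold $\M$ & $\Theta(\epsilon^{-p})$ & $\Theta(\epsilon^{-p})$\\
$\M=\R^n$ & $\Theta(\epsilon^{-p})$ & $\Omega(\epsilon^{-2p/3})$, \ $\Oh(\epsilon^{-2p/3}\log\frac1\epsilon)$ \ ($p\ge4$)\\
\bottomrule
\end{tabular}
\end{center}
On general manifolds, relative smoothness therefore gives the exact complexity of polynomial problems, and a Bregman gradient method attains it. On flat space with $p\ge4$, it overestimates that complexity by a factor of about $\epsilon^{-p/3}$.

Section~\ref{sec.upper} derives the upper bounds from known methods (Theorems~\ref{thm.upper} and~\ref{thm.upperflat}). Our main results are the lower bounds. The usual way to defeat a randomized algorithm is to make the objective exactly constant along undiscovered directions near the query points. A polynomial cannot be locally constant in this way, so an exact oracle leaks information about every direction at every query. A known feasible set adds a second obstacle, since it cannot be rotated together with the objective.

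In Section~\ref{sec.curved}, we plant a chain of sparse vectors in Gaussian matrices. The signal is too weak to be amplified by queries, yet strong enough to determine all approximate KKT points. This gives the bound $\Omega(\epsilon^{-2})$ for quadratic programs over a known box (Theorem~\ref{thm.box}). We then derive the bounds $\Omega(\epsilon^{-p})$ (Theorem~\ref{thm.curved}). The manifold used for polynomials is a product of plane curves whose curvature grows polynomially in $1/\epsilon$. In Section~\ref{sec.flat}, we pass a hidden direction through random isometries and mask its cubic terms with Gaussian tensors. This gives the bound $\Omega(\epsilon^{-2p/3})$ (Theorem~\ref{thm.flat}). All dimensions are polynomial in $1/\epsilon$.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. The orthogonal projection onto a subspace $V$ is $P_V$, and $D_h(y,x)=h(y)-h(x)-\inner{\nabla h(x)}{y-x}$ is the Bregman distance. The letters $c$ and $C$, and the constants in $\Oh(\cdot)$ and $\Omega(\cdot)$, denote positive numbers that depend only on $p$ and may change from line to line.

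\begin{definition}[Oracle complexity]
An algorithm is given $n$, $\M$ and $\epsilon$. It adaptively queries points $x\in\R^n$, receives the exact pair $(f(x),\nabla f(x))$, and finally outputs a point of $\M$. It may use randomness and arbitrary measurable computations. For a class $\mathcal F$, we let $\Comp(\mathcal F,\epsilon)$ be the least $T$ such that some algorithm with at most $T$ queries outputs an $\epsilon$-stationary point with probability at least $1/2$ for every $f\in\mathcal F$.
\end{definition}

Our hard instances are random and are indexed by an integer $K$. \emph{With high probability} means with probability $1-o(1)$ as $K\to\infty$, uniformly over algorithms. Suppose that a random $f$ lies in $\mathcal F$ with high probability, and that every algorithm with $T$ queries fails on it with high probability. Then averaging over $f$ shows that $\Comp(\mathcal F,\epsilon)>T$ for large $K$.

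Both constructions use the univariate polynomial $\psi(s)\triangleq s^p/p-s$ to hold a scalar variable near $1$.

\begin{lemma}\label{lem.pin}
For all $C_0,\theta>0$ there is $B_0$ with the following property. If $B\ge B_0$ and $B|\psi'(s)|\le C_0(1+|s|)^{p-1}$, then $|s-1|\le\theta$.
\end{lemma}
\begin{proof}
The continuous function $|s^{p-1}-1|/(1+|s|)^{p-1}$ tends to $1$ as $|s|\to\infty$. Since $p-1$ is odd, it vanishes only at $s=1$.
\end{proof}

The standard Gaussian facts (A1)--(A3) used below are collected in the Appendix.

\section{Upper Bounds}\label{sec.upper}
Let $\epsilon\in(0,1/16]$ and $R\triangleq4/\epsilon$. Following \citet{nesterov2012}, we add the term $\|x\|^2/R^2$, which keeps the iterates in the ball of radius $R$. The method of \citet{bolte2018} then reads $x_0=0$ and
\begin{equation}\label{eq.bregman}
x_{k+1}\in\operatorname*{argmin}_{y\in\M}\ \inner{\nabla f(x_k)}{y-x_k}+2D_h(y,x_k)+\|y\|^2/R^2 .
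\end{equation}
A minimizer exists because $\M$ is closed. Each iteration uses one query. The subproblem is nonconvex in general, and the oracle model does not charge for solving it.

\begin{lemma}\label{lem.kernel}
Let $f\in\Scl_p(\M)$, let $x,y\in\R^n$, and put $w=1+\max\{\|x\|,\|y\|\}^{p-2}$. Then $D_h(y,x)\ge cw\|y-x\|^2$. Moreover, $\|\nabla h(y)-\nabla h(x)\|$ and $\|\nabla f(y)-\nabla f(x)\|$ are at most $pw\|y-x\|$.
\end{lemma}
\begin{proof}
We have $(1+\|z\|^{p-2})I\preceq\nabla^2h(z)\preceq p(1+\|z\|^{p-2})I$, which gives the two upper bounds. Consider the quarter of the segment $[x,y]$ next to the endpoint of larger norm. On it, $\|z\|\ge\frac12\max\{\|x\|,\|y\|\}$. The lower bound now follows from Taylor's formula with integral remainder.
\end{proof}

\begin{theorem}\label{thm.upper}
For every closed embedded submanifold $\M\ni0$, we have $\Comp(\Scl_p(\M),\epsilon)\le C\epsilon^{-p}$.
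\end{theorem}
\begin{proof}
Let $f_R(x)=f(x)+\|x\|^2/R^2$. Comparing $x_{k+1}$ with $x_k$ in \eqref{eq.bregman} and using relative smoothness gives $f_R(x_{k+1})\le f_R(x_k)-D_h(x_{k+1},x_k)$. Since $f_R(0)=0$ and $f\ge-1$ on $\M$, all iterates have norm at most $R$, and some $k<T$ satisfies $D_h(x_{k+1},x_k)\le1/T$. The algorithm can identify this $k$. By optimality in \eqref{eq.bregman}, the vector
\[
\nabla f(x_k)+2\big(\nabla h(x_{k+1})-\nabla h(x_k)\big)+2x_{k+1}/R^2
\]
is normal to $\M$ at $x_{k+1}$. Hence Lemma~\ref{lem.kernel} yields
\[
\|\grad f(x_{k+1})\|\le3pw\|x_{k+1}-x_k\|+2/R\le C\sqrt{R^{p-2}/T}+\epsilon/2 .
\]
The right-hand side is at most $\epsilon$ for some $T=\Oh(\epsilon^{-p})$.
\end{proof}

The higher derivatives of a polynomial grow more slowly than its Hessian. On flat space this can be exploited.

\begin{theorem}\label{thm.upperflat}
If $p\ge4$, then $\Comp(\Pcl_p(\R^n),\epsilon)\le C\epsilon^{-2p/3}\log(1/\epsilon)$ for every $n$.
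\end{theorem}
\begin{proof}
Let $f\in\Pcl_p(\R^n)$. On the unit ball, $\|\nabla^2f\|\le2p$. Together with $f(0)=0$ and $f\ge-1$, this gives $\|\nabla f(0)\|\le1+p$, so $|f|\le C$ on the unit ball. Each homogeneous part of $f$, evaluated at $x$, is a fixed linear combination of the values $f(jx/p)$, $0\le j\le p$. By polarization, the coefficient tensors of $f$ have norm at most $C$. Therefore $\|\nabla^kf(x)\|\le C(1+\|x\|)^{p-k}$ for $0\le k\le4$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and set
\[
\tilde f(x)=\chi(\|x\|^2/R^2)f(x)+\|x\|^2/R^2 .
\]
A query to $\tilde f$ costs one query to $f$, and $\tilde f(x)\ge-1+\|x\|^2/R^2$. By the product rule, $\|\nabla^2\tilde f\|\le CR^{p-2}$ and $\|\nabla^4\tilde f\|\le CR^{p-4}$ everywhere. Theorem~\ref{thm.cdhs} returns $x$ with $\tilde f(x)\le0$ and $\|\nabla\tilde f(x)\|\le\epsilon/2$ after
\[
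\Oh\big(R^{(p-2)/2}R^{(p-4)/6}\epsilon^{-5/3}\log(1/\epsilon)\big)=\Oh\big(\epsilon^{-2p/3}\log(1/\epsilon)\big)
\]
queries. Then $\|x\|\le R$, and so $\|\nabla f(x)\|\le\epsilon/2+2/R=\epsilon$.
\end{proof}

\section{Lower Bounds from a Planted Quadratic Program}\label{sec.curved}
We first build a hard quadratic program over a box. We then smooth the box and move the difficult part of the problem far from the origin.

Let $\rho\le1/100$ be a small absolute constant with $1/\rho$ an integer, to be fixed in Lemma~\ref{lem.event}. Let $D=K^6/\rho$. For $j=1,\dots,K$, let $\Omega_j$ contain each element of $\{1,\dots,D\}$ independently with probability $\rho$, and define
\[
\xi_j=\frac{\mathbf 1_{\Omega_j}-\rho\mathbf 1}{\sqrt{\rho(1-\rho)}},\qquad e_j=\frac{\xi_j}{\sqrt D},\qquad A_j=e_je_{j-1}^\top+\frac{6}{\sqrt D}W_j\quad(j\ge2).
\]
The $W_j$ are independent $D\times D$ standard Gaussian matrices. The coordinates of $\xi_j$ have mean zero, variance one, and absolute value at most $\rho^{-1/2}$.

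Let $\B=[0,K^{-3}]^D$, and let $\ell(Z)=K^{-3}\inner{\mathbf 1}{Z}$ for $Z\in\R^D$. The box $\B$ has diameter $\rho^{-1/2}$, and $\|Z\|^2\le\ell(Z)\le1/\rho$ on $\B$. For $X=(X_1,\dots,X_K)\in(\R^D)^K$, define
\begin{equation}\label{eq.F}
F(X)\triangleq\frac{21}{\rho}\sum_{j=1}^K\Big(\frac12\ell(X_j)^2-\ell(X_j)\Big)-\inner{e_1}{X_1}-\sum_{j=2}^K\inner{X_j}{A_jX_{j-1}} .
\end{equation}
We write $\nabla_j$ for the gradient in block $j$. Finally, put $X_j^*=K^{-3}\mathbf 1_{\Omega_j}$ and $\mathcal C=\{Z\in\B:\ell(Z)\le2\}$.

\begin{lemma}\label{lem.event}
If $\rho$ is small enough, then with high probability the following hold for all $j$:
\begin{equation}\label{eq.event}
|\ell(X^*_j)-1|\le\frac1K,\qquad\|e_j\|\le1.1,\qquad\|A_j\|\le20,\qquad\max_{Z,Z'\in\mathcal C}\frac{6|\inner{Z}{W_jZ'}|}{\sqrt D}\le\frac1{100}.
\end{equation}
\end{lemma}
\begin{proof}
The variable $\ell(X_j^*)=|\Omega_j|/(\rho D)$ has mean $1$ and variance at most $K^{-6}$. Chebyshev's inequality gives the first bound, which implies the second for large $K$. The third follows from (A3). The vertices of $\mathcal C$ are the vectors $K^{-3}\mathbf 1_S$ with $|S|\le2\rho D$. There are at most $\exp(2\rho D\log(2/\rho))$ of them. For each pair of vertices, $\inner{Z}{W_jZ'}$ is a centered Gaussian of variance at most $4$. It exceeds $\sqrt D/600$ in absolute value with probability at most $2\exp(-D/(8\cdot600^2))$. For small $\rho$, a union bound gives the last claim.
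\end{proof}

We fix such a $\rho$. The next lemma shows that every approximate KKT point is correlated with the last planted vector.

\begin{lemma}\label{lem.kkt}
Suppose that \eqref{eq.event} holds and $K$ is large. Let $X\in\B^K$. Suppose that for each $j$ there is $\nu_j$ in the normal cone of $\B$ at $X_j$ with $\|\nabla_jF(X)+\nu_j\|\le\sqrt\rho/100$. Then $\inner{e_K}{X_K}\ge3/4$ and $\|X_K\|\le\sqrt2$.
\end{lemma}
\begin{proof}
The hypothesis and the diameter of $\B$ give
\begin{equation}\label{eq.vi}
\inner{\nabla_jF(X)}{X_j-Z}\le1/100\qquad\text{for all }Z\in\B .
\end{equation}
Write $\ell_j=\ell(X_j)$ and $\ell_j^*=\ell(X_j^*)$. Taking $Z=0$ yields $\frac{21}\rho(\ell_j-1)\ell_j\le\frac{40}\rho+\frac1{100}$, so $\ell_j\le2$. Hence every $X_j$ lies in $\mathcal C$ and has norm at most $\sqrt2$.

Let $u_j=\inner{e_j}{X_j}$, with $u_0=1$ and $u_{K+1}=0$, and let $u_j^*=\inner{e_j}{X_j^*}$. Since $X_j\ge0$,
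\[
u_j\ge-\frac{\rho\,\ell_j}{\sqrt{1-\rho}}\ge-\frac1{10},\qquad u_j^*=\ell_j^*\sqrt{1-\rho}\ge\frac9{10}.
\]
Now take $Z=X_j^*\in\mathcal C$ in \eqref{eq.vi}. At most four terms involve the Gaussian matrices, and each is bounded by $1/100$. Therefore
\[
\frac{21}\rho(\ell_j-1)(\ell_j-\ell_j^*)+(u_{j-1}+u_{j+1})(u_j^*-u_j)\le\frac5{100}.
\]
The first term is at least $-\frac{21}{4\rho}(\ell_j^*-1)^2\ge-\frac1{100}$. If $u_{j-1}\ge1/2$, then $u_{j-1}+u_{j+1}\ge2/5$, and we obtain $u_j\ge0.9-0.15=3/4$. Induction from $u_0=1$ finishes the proof.
\end{proof}

We now show that no algorithm can reach the last planted vector quickly.

\begin{lemma}\label{lem.spike}
Consider a randomized algorithm that is given $\xi_1$. In each round it chooses $(x_1,\dots,x_K)\in(\R^D)^K$ and receives $A_jx_{j-1}$ and $A_j^\top x_j$ for all $j\ge2$. If it outputs $x$ after at most $K-2$ rounds, then $|\inner{e_K}{x_K}|\le K^{-2}\|x_K\|$ with high probability.
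\end{lemma}
\begin{proof}
We may assume that there are $K-1$ rounds and that the output is the last query. Apply the Gram--Schmidt process in each block, adding arbitrary vectors when needed. We may then assume that the queries $v_{j,1},v_{j,2},\dots$ in block $j$ are orthonormal and that their span contains $x_j$. Put $a_{j,k}=\inner{\xi_j}{v_{j,k}}$. Since $K/\sqrt D\le K^{-2}$, it suffices to prove that with high probability
\begin{equation}\label{eq.budget}
\sum_{k<j}a_{j,k}^2\le K^2\qquad\text{for all }j .
\end{equation}

\emph{Step 1: reduction to Gaussian messages.} Reveal the matrix--vector products one at a time. Consider the product of $v_{i,k}$ with the matrix that maps block $i$ to a neighboring block $j$. Its components along the vectors already applied to the other side of this matrix are known. Let $P$ project onto their orthogonal complement. By (A1), the remaining part of the product is $\frac6{\sqrt D}P$ applied to
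\begin{equation}\label{eq.message}
\frac{a_{i,k}}{6\sqrt D}\,\xi_j+g ,
\end{equation}
where $g$ is standard Gaussian conditionally on all the $\xi$'s and the past. It is therefore enough to consider algorithms that receive the vectors \eqref{eq.message} themselves. We call \eqref{eq.message} a \emph{message about $\xi_j$}.

\emph{Step 2: rounding.} In every message, replace $a_{i,k}$ by $q_{i,k}/K^2$, where $q_{i,k}$ is $K^2a_{i,k}$ rounded toward zero to an integer. The message becomes $q_{i,k}\beta\xi_j+g$, with $\beta=1/(6K^2\sqrt D)$. There are at most $2K^2$ messages, and each mean moves by at most $\beta\|\xi_j\|=\Oh(K^{-2})$. By (A2), the joint law of the $\xi$'s and the queries changes by $o(1)$ in total variation. We analyze the rounded experiment.

\emph{Step 3: drawing the messages in advance.} Say that block $j$ \emph{fails} in round $k<j$ if $\sum_{l\le k}a_{j,l}^2>K^2$. Stop at the first round in which some block fails, before delivering the messages of that round. For each $j$, draw in advance a pool of $2K^6$ vectors $\beta\xi_j+g$ with independent noises. A message with integer coefficient $q\ne0$ can be formed by summing $q^2$ unused vectors of the pool and dividing by $q$. For $q=0$ we use fresh noise.

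Form in this way all messages about $\xi_j$ in rounds $k\le j-2$. Their coefficients are $q_{i,k}$ with $i=j\pm1$ and $k<i$. Until we stop, their squares sum to at most $2K^4\cdot K^2$, so the pool suffices. Messages about $\xi_j$ in later rounds are formed directly from $\xi_j$ and fresh noise.

\emph{Step 4: no block fails.} Fix $j\ge2$. Condition on the random seed, on all $\xi_i$ with $i\ne j$, on all pools, and on all fresh noises. Then $\xi_j$ has independent coordinates. Its conditional law depends only on the normalized sum of its pool,
\[
S=\sqrt\gamma\,\xi_j+g,\qquad\gamma=2K^6\beta^2=\frac{K^2}{18D}.
\]
Let $m$ be its conditional mean, and let $\zeta$ be an independent copy of one coordinate of $\xi_j$. By Bayes' rule,
\[
m_r=\frac{\E_\zeta[\zeta(\exp(y_r)-1)]}{\E_\zeta[\exp(y_r)]},\qquad y_r=\sqrt\gamma\,S_r\zeta-\frac{\gamma\zeta^2}2 .
\]
With probability $1-o(1/K)$, we have $\max_r|S_r|\le K$ and $\|S\|\le1.1\sqrt D$. On this event $y_r=\Oh(1/K)$ uniformly, so $|m_r|\le(1+o(1))(\sqrt\gamma|S_r|+\gamma\rho^{-1/2})$. Consequently $\|m\|\le2\sqrt{\gamma D}<K/2$.

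Under our conditioning, the queries up to any round $k<j$ reached by the experiment depend on $\xi_j$ only through the integers $q_{j,1},\dots,q_{j,k-1}$. Each of these lies in $[-K^3,K^3]$. Hence $V=\operatorname{span}\{v_{j,1},\dots,v_{j,k}\}$ belongs to a fixed list of at most $K(2K^3+1)^K$ subspaces, each of dimension at most $K$. The unit sphere of each has a $\frac12$-net with at most $5^K$ points. For a fixed unit vector $v$, Hoeffding's inequality bounds the conditional probability of $\inner{v}{\xi_j-m}>K/4$ by $\exp(-\rho K^2/32)$. So with probability $1-\exp(-\Omega(K^2))$, every subspace in the list satisfies $\|P_V(\xi_j-m)\|\le K/2$. In that case
\[
\sum_{l\le k}a_{j,l}^2=\|P_V\xi_j\|^2\le(\|m\|+K/2)^2\le K^2 ,
\]
and block $j$ does not fail. A union bound over $j$ proves \eqref{eq.budget}.
\end{proof}

Under \eqref{eq.event}, the block tridiagonal form of \eqref{eq.F} gives an absolute constant $L_0\ge1$ such that
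\begin{equation}\label{eq.L0}
\|\nabla^2F\|\le L_0,\qquad\max_{\B^K}\|\nabla_jF\|\le L_0,\qquad\|\nabla_jF(X)-\nabla_jF(X')\|\le L_0\max_i\|X_i-X_i'\| .
\end{equation}

\begin{theorem}\label{thm.box}
For every sufficiently small $\epsilon>0$ there are $n=\Oh(\epsilon^{-14})$ and $b>0$ with the following property. Consider quadratics $f$ with $\|\nabla^2f\|\le1$, $f(0)=0$, and $f\ge-1$ on the box $[0,b]^n$. Suppose that, for every such $f$, a randomized algorithm finds with probability at least $1/2$ a point $x$ of the box with
\[
\dist\big(0,\nabla f(x)+N(x)\big)\le\epsilon ,
\]
where $N(x)$ is the normal cone of the box. Then it makes $\Omega(\epsilon^{-2})$ queries to $(f,\nabla f)$ in the worst case.
\end{theorem}
\begin{proof}
Take $b=K^{-7/2}$, $n=KD$, and $f(x)=F(\sqrt Kx)/(C_1K)$. By \eqref{eq.L0}, $f$ satisfies the assumptions with high probability when $C_1$ is a large absolute constant. Let $K$ be the largest integer with $\epsilon\le\sqrt\rho/(100C_1\sqrt K)$. By Lemma~\ref{lem.kkt}, a valid output has $\inner{e_K}{x_K}\ge\|x_K\|/2>0$. One round of Lemma~\ref{lem.spike} simulates one query. Hence an algorithm with $K-2$ queries fails with high probability.
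\end{proof}

We next replace the box by a smooth penalty. For $\delta\in(0,1)$, choose a $C^\infty$ function $\varphi:\R\to\R$ that vanishes on $[0,1]$, satisfies $0\le\varphi'\le1$, and has $\varphi'=1$ outside $(-\delta,1+\delta)$. Let $\Phi$ apply the map $z\mapsto K^{-3}\varphi(K^3z)$ to each coordinate, and define
\[
G(X)\triangleq F(X)+\frac\Lambda2\|\Phi(X)\|^2 .
\]

\begin{lemma}\label{lem.soft}
There are absolute constants $\delta,\Lambda,c_0>0$ such that, under \eqref{eq.event} and for large $K$:
\begin{enumerate}
\item[(i)] $G(0)=0$, $\|\nabla G(0)\|\le C\sqrt K$, and $\|\nabla^2G\|\le C$;
\item[(ii)] both $G(X)$ and $\inner{\nabla G(X)}{X}$ are at least $\|X\|^2-CK$;
\item[(iii)] if $\|\nabla G(X)\|\le c_0$, then $\inner{e_K}{X_K}\ge1/2$ and $\|X_K\|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq.L0}, because $(\varphi^2)''$ is bounded. For (ii), both $\varphi(z)^2$ and $z\varphi(z)\varphi'(z)$ are at least $(|z|-2)_+^2\ge z^2/2-4$. So the penalty contributes at least $\frac\Lambda4\|X\|^2-2\Lambda K/\rho$ to either quantity. The function $F$ contributes at least $-2L_0\|X\|^2-L_0K$. Any $\Lambda\ge8L_0+4$ therefore works.

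For (iii), set $c_0=\sqrt\rho/200$. Let $\bar X$ be the projection of $X$ onto $\B^K$, let $d=\max_j\|X_j-\bar X_j\|$, and let $\nu$ be the gradient of the penalty at $X$. Then $\nu_j$ lies in the normal cone of $\B$ at $\bar X_j$, and $\|\nu_j\|\le c_0+L_0+L_0d$. Since $|\varphi(z)\varphi'(z)|\ge\dist(z,[0,1])-\delta$, we have
\[
d\le\frac{c_0+L_0+L_0d}{\Lambda}+\frac{\delta}{\sqrt\rho}.
\]
For large $\Lambda$ and small $\delta$ this gives $d\le c_0/L_0$. Then $\|\nabla_jF(\bar X)+\nu_j\|\le2c_0$, so Lemma~\ref{lem.kkt} applies to $\bar X$. The claim follows because $\|X_K-\bar X_K\|\le c_0$.
\end{proof}

\begin{theorem}\label{thm.curved}
Let $p\ge2$ be even. For every sufficiently small $\epsilon>0$ there is $n=\Oh(\epsilon^{-7p})$ such that
\[
\Comp(\Scl_p(\R^{1+n}),\epsilon)\ge c\,\epsilon^{-p}\qquad\text{and}\qquad\Comp(\Pcl_p(\R\times\Gamma^n),\epsilon)\ge c\,\epsilon^{-p}.
\]
Here $\Gamma\subset\R^2$ is the graph of a smooth $1$-Lipschitz function that vanishes at $0$ and depends only on $p$ and $\epsilon$.
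\end{theorem}
\begin{proof}
Let $\eta=K^{-1/p}$, $\omega=\eta^{p-1}$, $n=KD$, and $a(t)=(1+t^2)^{p/2-1}$. For $(t,x)\in\R^{1+n}$, write $s=\eta t$ and $X=x/\omega$. With a large constant $B$, define
\[
f^\circ(t,x)\triangleq B\psi(s)+a(t)\,\omega^2G(X).
\]
We work on the event \eqref{eq.event}. Note that $\omega^2K=\eta^{p-2}\le1$.

\emph{Membership in the class.} By Lemma~\ref{lem.soft}(i), the function $x\mapsto\omega^2G(x/\omega)$ vanishes at $0$, has gradient of norm at most $C$ there, and has Hessian of norm at most $C$ everywhere. Hence $\|\nabla^2f^\circ(z)\|\le C(1+\|z\|^{p-2})$. By part (ii),
\[
f^\circ(t,x)\ge B\psi(s)-C(1+|s|)^{p-2}+\|x\|^2 .
\]
So $f^\circ$ is coercive and bounded below by a constant. Thus $f^\circ/C_1\in\Scl_p(\R^{1+n})$ for some constant $C_1$.

\emph{Stationary points.} Suppose that $\|\nabla f^\circ(t,x)\|\le c_1\eta$, where $c_1=2^{2-p}c_0$. The $x$-component gives
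\[
\|\nabla G(X)\|\le\gamma\triangleq\frac{c_1\eta}{a(t)\omega}.
\]
Lemma~\ref{lem.soft}(ii) then gives $\|X\|^2\le\gamma^2+CK$, and part (i) gives $|G(X)|\le C(\gamma^2+K)$. Therefore
\[
|a'(t)|\,\omega^2|G(X)|\le C\eta^2\frac{|a'(t)|}{a(t)^2}+C\eta^{p-2}|a'(t)|\le C\eta(1+|s|)^{p-1}.
\]
The $t$-component now yields $B|\psi'(s)|\le C(1+|s|)^{p-1}$, with $C$ independent of $B$. By Lemma~\ref{lem.pin}, we can fix $B$ so that this forces $s\ge1/2$. Then $a(t)\omega\ge2^{2-p}\eta$, so $\gamma\le c_0$. Lemma~\ref{lem.soft}(iii) gives $\inner{e_K}{x_K}\ge\|x_K\|/4>0$. By Lemma~\ref{lem.spike}, an algorithm with $K-2$ queries finds such a point with probability $o(1)$.

\emph{The polynomial instance.} Let
\[
\M=\{(t,x,y)\in\R^{1+2n}:y=\omega\Phi(x/\omega)\},\qquad f(t,x,y)=B\psi(\eta t)+a(t)\Big(\omega^2F(x/\omega)+\frac\Lambda2\|y\|^2\Big).
\]
After reordering coordinates, $\M=\R\times\Gamma^n$ as in the statement, and $\M$ is not random. The function $f$ is a polynomial of degree $p$. It obeys the same Hessian bound as $f^\circ$, on all of $\R^{1+2n}$. The parametrization $\iota(t,x)=(t,x,\omega\Phi(x/\omega))$ satisfies $f\circ\iota=f^\circ$ and $\|\mathrm D\iota\|\le\sqrt2$. After enlarging $C_1$, we conclude that $f/C_1\in\Pcl_p(\M)$ and
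\[
\|\nabla f^\circ(t,x)\|\le\sqrt2\,\|\grad f(\iota(t,x))\| .
\]
A query to $f$ is again simulated by one round of Lemma~\ref{lem.spike}. Both claims follow by taking the largest $K$ with $\epsilon\le c_1K^{-1/p}/(\sqrt2C_1)$.
\end{proof}

\begin{remark}
These instances have complete manifolds and compact sublevel sets, as assumed by \citet{he2025}. There is no conflict with their $\Oh(\epsilon^{-2})$ bound, which measures the Bregman step and has an instance-dependent constant. For $p=2$, that step is a fixed multiple of the Riemannian gradient. Theorem~\ref{thm.curved} then shows that the exponent $2$ cannot be improved uniformly over manifolds, even for quadratic objectives.
\end{remark}

\section{Lower Bound for Polynomials on Flat Space}\label{sec.flat}
In this section $p\ge4$. The penalty of Section~\ref{sec.curved} is no longer available, so the chain must be polynomial. We use $K$ nonlinear sites and separate consecutive sites by $K$ quadratic springs.

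Let $N=K(K+1)$, $D=N^6$, and $\delta=10^{-5}$. Fix a unit vector $e\in\R^D$. For $1\le i<N$, draw independent Haar orthogonal matrices $O_i$ and standard Gaussian tensors $W_i\in(\R^D)^{\otimes3}$. With $C_2$ the constant in (A3), define
\[
e_i=O_ie,\qquad T_i=e_i^{\otimes3}+\sigma W_i,\qquad\sigma=\frac{\delta}{C_2\sqrt D}.
\]
With high probability,
\begin{equation}\label{eq.noise}
\|\sigma W_i\|\le\delta\qquad\text{for all }i .
\end{equation}
We call the indices $K,2K,\dots,K^2$ \emph{sites}. Given $s\in\R$ and $X=(X_1,\dots,X_{N-1})\in(\R^D)^{N-1}$, put $v_0=se$ and $v_N=0$. Put $v_i=O_i^\top X_i$ if $i$ is a site, and $v_i=\sqrt K\,O_i^\top X_i$ for the other $i$. Define
\begin{align*}
Q(s,X)&\triangleq\frac K2\sum_{i=1}^N\|v_i-v_{i-1}\|^2,\\
H(s,X)&\triangleq s^{p-2}Q(s,X)+s^{p-4}\sum_{i\text{ site}}\Big(\|X_i\|^4-2s\inner{T_i}{X_i^{\otimes3}}\Big).
\end{align*}
The polynomial $H$ is homogeneous of degree $p$. We first describe its approximate stationary points at $s=1$.

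\begin{lemma}\label{lem.chain}
Suppose that \eqref{eq.noise} holds, $0\le\theta\le\delta$, and $\|\nabla_XH(1,X)+\theta X\|\le\delta$. Then $\inner{e_{K^2}}{X_{K^2}}\ge1/2$ and $\|X_{K^2}\|\le2$.
\end{lemma}
\begin{proof}
Let $r_i$ be $O_i^\top$ times block $i$ of $\nabla_XH(1,X)+\theta X$. Put $d_i=K(v_i-v_{i-1})$ and $\mu=\max_i\|v_i\|\ge1$. For $0\le j\le K+1$, put $w_j=v_{jK}$ and $u_j=\inner{e}{w_j}$.

If $1\le i<N$ is not a site, then $d_i-d_{i+1}=r_i/\sqrt K-\theta v_i/K$. By the Cauchy--Schwarz inequality, the vectors $d_i$ with $(j-1)K<i\le jK$ are within $\delta+\theta\mu\le2\delta\mu$ of one another. So each is within $2\delta\mu$ of their mean, which is $w_j-w_{j-1}$. In particular, each $v_i$ is within $2\delta\mu$ of the segment $[w_{j-1},w_j]$. Thus $\mu\le\frac32\bar w$, where $\bar w=\max_j\|w_j\|$. The equation at the site $jK$ now gives
\begin{equation}\label{eq.site}
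\big\|2w_j-w_{j-1}-w_{j+1}+4\|w_j\|^2w_j-6u_j^2e\big\|\le4\delta\mu+6\delta\mu^2+\theta\mu+\delta\le12\delta\mu^2
\end{equation}
for $1\le j\le K$.

If $\bar w>1$, the maximum is attained at some $1\le j\le K$. Pairing the vector in \eqref{eq.site} with $w_j/\bar w$ gives $4\bar w^3-6\bar w^2\le27\delta\bar w^2$. In all cases $\bar w\le2$ and $\mu\le3$, so the right-hand side of \eqref{eq.site} is at most $\delta_1\triangleq108\delta$. Apply the same argument to $w_j^\perp=w_j-u_je$, which vanishes at $j=0$ and $j=K+1$. It shows that $\|w_j^\perp\|^3\le\delta_1$ for all $j$. Whenever $1\le j\le K$ and $u_j<1/2$, the component of \eqref{eq.site} along $e$ therefore yields
\begin{equation}\label{eq.front}
2u_j-u_{j-1}-u_{j+1}-4u_j^2\ge-\delta_1-2\delta_1^{2/3}\ge-\frac1{20}.
\end{equation}

Suppose that $u_j<1/2$ for some $1\le j\le K$, and take the first such $j$. Since $u_0=1$, we have $u_{j-1}\ge1/2$. Since $2u-4u^2\le1/4$ for all $u$, inequality \eqref{eq.front} gives $u_{j+1}\le-1/5$. As $u_{K+1}=0$, the minimum of the sequence is attained at an index in $\{1,\dots,K\}$. At that index the left-hand side of \eqref{eq.front} is at most $-4/25$, a contradiction. Hence $u_K\ge1/2$.
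\end{proof}

Next we choose the scales. Let
\[
\eta=K^{-3/p},\qquad\omega=\frac1{\eta K}=\eta^{(p-3)/3},\qquad\tau=\eta^{(p-4)/3}\le1 .
\]
As before, write $s=\eta t$ and $X=x/\omega$. The hard polynomial is
\begin{equation}\label{eq.flat}
f(t,x)\triangleq B\psi(s)+\frac1K\Big(H(s,X)+\tau(1-s)^2\|X\|^2\Big).
\end{equation}
The last term excludes spurious stationary points near $s=0$, where $H$ degenerates.

\begin{lemma}\label{lem.far}
There are constants $B$ and $C_1$ such that, under \eqref{eq.noise}, $f/C_1\in\Pcl_p(\R^{1+(N-1)D})$. Moreover, every point with $\|\nabla f(t,x)\|\le\delta\eta/2$ satisfies $\inner{e_{K^2}}{x_{K^2}}\ge\|x_{K^2}\|/4>0$.
\end{lemma}
\begin{proof}
\emph{Membership in the class.} In the variables $z=(t,x)$, the last term of \eqref{eq.flat} equals $\eta^{2/3}(1-\eta t)^2\|x\|^2$, and $H(s,X)/K$ equals
\[
\hat H(z)\triangleq t^{p-2}\,\frac{Q(t/K,x)}{K^2}+t^{p-4}\sum_{i\text{ site}}\Big(\|x_i\|^4-\frac{2t}K\inner{T_i}{x_i^{\otimes3}}\Big).
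\]
We have $0\le Q(t/K,x)\le2K^2\|z\|^2$ and $\|T_i\|\le2$. Consequently,
\begin{equation}\label{eq.form}
\|\nabla\hat H(z)\|\le C\|z\|^{p-1},\qquad\|\nabla^2f(z)\|\le C(1+\|z\|^{p-2}).
\end{equation}
Since $y^4-4|s|y^3\ge-27s^4$ for all $y$, we also have $f\ge B\psi(s)-27s^p$. This is bounded below by a constant when $B\ge54p$. The first claim follows.

\emph{An energy estimate.} Assume that $\|\nabla f(t,x)\|\le\delta\eta/2$. In the rest of the proof, $C$ does not depend on $B$. Since $K\omega=1/\eta$,
\begin{equation}\label{eq.Xstat}
\|\nabla_XH(s,X)+2\tau(1-s)^2X\|\le\delta/2 .
\end{equation}
Let $E=s^{p-2}Q+s^{p-4}\sum_{i\text{ site}}\|X_i\|^4\ge0$. Euler's identity gives $\inner{\nabla_XQ}{X}=2Q-s\,\partial_sQ$. Also $|s\,\partial_sQ|=K|\inner{v_0}{v_0-v_1}|\le Q+Ks^2/2$. Bounding the cubic terms by Young's inequality, we obtain
\begin{equation}\label{eq.euler}
\inner{\nabla_XH}{X}\ge E-CKs^p,\qquad|s\,\partial_sH|\le C(E+Ks^p).
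\end{equation}
For $jK<i<(j+1)K$, the Cauchy--Schwarz inequality gives
\[
K\|X_i\|^2=\|v_i\|^2\le2\|v_{jK}\|^2+2K\sum_{l=jK+1}^{(j+1)K}\|v_l-v_{l-1}\|^2 .
\]
Summing over $i$ shows that $\|X\|^2\le2s^2+3\sum_{i\text{ site}}\|X_i\|^2+4Q$. Hence $s^{p-2}\|X\|^2\le C(E+Ks^p)$.

Put $m(s)=s^{p-2}+\tau(1-s)^2$, and note that $m(s)\ge c\tau(1+|s|)^2$. Pairing the vector in \eqref{eq.Xstat} with $X$ and using these estimates gives $E+m(s)\|X\|^2\le C(\|X\|+Ks^p)$. We absorb $\|X\|$ by Young's inequality. Since $1/\tau=K\eta^{4/3}$, the result is
\begin{equation}\label{eq.energy}
E+m(s)\|X\|^2\le CK(\eta^{4/3}+s^p).
\end{equation}

\emph{The variable $s$ is close to $1$.} By \eqref{eq.energy} and the lower bound on $m(s)$, the $t$-derivative of the last term in \eqref{eq.flat} has absolute value
\[
\frac{2\eta\tau|1-s|\,\|X\|^2}K\le C\eta(1+|s|)^{p-1}.
\]
We claim the same bound for $|\partial_t\hat H|=\eta|\partial_sH|/K$. If $|s|\ge\eta^{4/3}$, it follows from \eqref{eq.euler} and \eqref{eq.energy}. Otherwise $|t|\le\eta^{1/3}$, and \eqref{eq.energy} gives $\|X\|\le C/\tau$, that is, $\|x\|\le C\eta^{1/3}$. Then \eqref{eq.form} gives $|\partial_t\hat H|\le C\eta^{(p-1)/3}\le C\eta$.

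The $t$-component of $\nabla f$ now yields $B|\psi'(s)|\le C(1+|s|)^{p-1}$. By Lemma~\ref{lem.pin}, we can fix $B\ge54p$ so that this forces $s^{p-1}\ge1/2$ and $\theta\triangleq2\tau(1-s)^2s^{2-p}\le\delta$. Divide \eqref{eq.Xstat} by $s^{p-1}$. By homogeneity, $\|\nabla_XH(1,X/s)+\theta X/s\|\le\delta$. Lemma~\ref{lem.chain}, applied to $X/s$, proves the second claim.
\end{proof}

It remains to bound what an algorithm can learn. Through the isometries, the direction $e$ advances by one block per query. The cubic terms leak it only at second order in the overlap, and the Gaussian tensors mask that leak.

\begin{lemma}\label{lem.haar}
Suppose that a randomized algorithm makes at most $K^2-2$ queries to \eqref{eq.flat} and outputs $(t,x)$. Then $|\inner{e_{K^2}}{x_{K^2}}|\le\|x_{K^2}\|/8$ with high probability.
\end{lemma}
\begin{proof}
Treat the output as one more query, so that every round has index $k<K^2$.

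\emph{Step 1: a stronger oracle.} Let $U_{i,k}\subseteq\R^D$ be the span of the $i$th blocks of the first $k$ queries. With $U=U_{i,k}$, define
\[
\mathcal L_{i,k}=(\R^D\otimes U\otimes U)+(U\otimes\R^D\otimes U)+(U\otimes U\otimes\R^D).
\]
Let $\Pi_{i,k}$ project onto the orthogonal complement of $\mathcal L_{i,k-1}$ in $\mathcal L_{i,k}$. At the start of round $k$, give the algorithm $e_k$. After its query $(t,x)$, give it the vectors $O_iO_{i\pm1}^\top x_{i\pm1}$ and the tensors $\Pi_{i,k}T_i$, for all blocks $i$ and their neighbors. The data received so far determine $f$ and $\nabla f$ at the query point.

By (A1), conditionally on all the $O$'s and the past, $\Pi_{i,k}T_i$ is Gaussian with mean $\Pi_{i,k}e_i^{\otimes3}$ and covariance $\sigma^2\Pi_{i,k}$. Define a \emph{modified experiment} by replacing this mean with zero whenever $i>k$.

\emph{Step 2: the modified experiment.} Here we can expose the matrices $O_i$ gradually. At any time, $O_i$ has been exposed on a subspace $S_i$. By invariance of the Haar measure, the $O_i$ are conditionally independent and uniform among the orthogonal extensions of their exposed parts. Let $g_{i,k}\in\R^D$ be independent standard Gaussian vectors, one for each block and round. Their span $\mathcal G$ is a uniformly random subspace of dimension at most $N^2$. Round $k$ proceeds as follows.
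\begin{enumerate}
\item[(a)] Add $e$ to $S_k$ and expose its image $e_k$.
\item[(b)] Receive the query. If $x_i\notin O_iS_i$, normalize the component of $x_i$ orthogonal to $O_iS_i$. Its preimage under $O_i$ is uniform on the unit sphere of $S_i^\perp$. Take this preimage to be $P_{S_i^\perp}g_{i,k}$, normalized. Then $S_i$ is replaced by $S_i+\R g_{i,k}$.
\item[(c)] For each $i$, add the vectors $O_{i\pm1}^\top x_{i\pm1}$ to $S_i$ and expose their images.
\end{enumerate}
The tensor data need no further exposure, because they involve only $e_1,\dots,e_k$.

We claim that $S_i\subseteq\mathcal G$ for all $i>k$ after step (b) of round $k$. This is clear for $k=1$. If it holds for $k$, then in step (c) every $S_i$ with $i>k+1$ receives only vectors of $\mathcal G$. In round $k+1$, step (a) does not affect these spaces, and step (b) adds only vectors of $\mathcal G$. This proves the claim. Since $O_i^\top U_{i,k}\subseteq S_i$, we conclude that
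\begin{equation}\label{eq.overlap}
\|P_{U_{i,k}}e_i\|\le\zeta\triangleq\|P_{\mathcal G}e\|\qquad\text{whenever }i>k .
\end{equation}
If $d=\dim\mathcal G$, then $\E\zeta^4=d(d+2)/(D(D+2))\le3N^4/D^2$. In particular, the lemma holds in the modified experiment.

\emph{Step 3: comparison.} Let $y=\|P_{U_{i,k}}e_i\|$. The squared norm of the projection of $e_i^{\otimes3}$ onto $\mathcal L_{i,k}$ is $y^6+3y^4(1-y^2)\le3y^4$. By (A2) and \eqref{eq.overlap}, the relative entropy of the modified experiment with respect to the true one is
\[
\frac1{2\sigma^2}\,\E\sum_i\sum_{k<i}\|\Pi_{i,k}e_i^{\otimes3}\|_F^2\le\frac{3N\,\E\zeta^4}{2\sigma^2}=\Oh\Big(\frac{N^5}D\Big)=o(1).
\]
Here $\|\cdot\|_F$ is the Euclidean norm of the entries, and the expectations are taken in the modified experiment. The two experiments are therefore $o(1)$ apart in total variation.
\end{proof}

\begin{theorem}\label{thm.flat}
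Let $p\ge4$ be even. For every sufficiently small $\epsilon>0$ there is $n=\Oh(\epsilon^{-14p/3})$ such that
\[
\Comp(\Pcl_p(\R^n),\epsilon)\ge c\,\epsilon^{-2p/3}.
\]
\end{theorem}
\begin{proof}
Let $K$ be the largest integer with $\epsilon\le\delta K^{-3/p}/(2C_1)$, so that $K=\Theta(\epsilon^{-p/3})$. The dimension is $1+(N-1)D=\Oh(K^{14})$. By Lemma~\ref{lem.far}, $f/C_1$ belongs to $\Pcl_p(\R^n)$ with high probability. By Lemmas~\ref{lem.far} and~\ref{lem.haar}, an algorithm with $K^2-2$ queries finds an $\epsilon$-stationary point of it with probability $o(1)$.
\end{proof}

\begin{remark}
The Bregman gradient method with the constant $L=1$ of the class does not attain this rate, even in one variable. Take $f(t)=\psi(2\epsilon t)\in\Pcl_p(\R)$. While $f'<0$, each step from $t\ge0$ moves to the right and increases $h'(t)$ by at most $2\epsilon$. An $\epsilon$-stationary point has $(2\epsilon t)^{p-1}\ge1/2$. Hence $\Omega(\epsilon^{-p})$ steps are needed.
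\end{remark}

\section{Conclusions}
For the reference function $\frac1p\|x\|^p+\frac12\|x\|^2$ with even $p$, we showed that making the Riemannian gradient of a two-sided relatively smooth function small takes $\Theta(\epsilon^{-p})$ queries in the worst case. Polynomial objectives are just as hard when the manifold is arbitrary. On flat space with $p\ge4$, their complexity is $\epsilon^{-2p/3}$ up to a logarithmic factor. The same analysis shows that the projected gradient method is optimal for high-dimensional quadratic programs over a box.

Three questions remain. Our curved instances have large curvature, so they do not determine the exponent on a prescribed family such as the Stiefel or fixed-rank manifolds. A logarithmic factor separates Theorems~\ref{thm.upperflat} and~\ref{thm.flat}. Finally, we have not tried to minimize the dimension, and the smallest dimension in which these bounds hold is unknown.

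\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
We record the standard facts and the published theorem used above.

\begin{enumerate}
\item[(A1)] Let $W$ be a standard Gaussian vector. Suppose that its projections onto mutually orthogonal subspaces are revealed in turn. Each subspace may depend on the earlier projections and on randomness independent of $W$. Then, given that randomness and the past, each new projection is standard Gaussian on its subspace.

\item[(A2)] Suppose that two sequential experiments share their initial randomness. Suppose that, given the past, their $k$th observations are Gaussian with the same covariance $\sigma^2I$ on a common subspace, and with means $\mu_k$ and $\mu_k'$ in that subspace. By the chain rule, the relative entropy of the first experiment with respect to the second is $\mathrm{KL}=\E\sum_k\|\mu_k-\mu_k'\|^2/(2\sigma^2)$, where the expectation is under the first. By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

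\item[(A3)] With probability $1-\exp(-\Omega(D))$, a $D\times D$ standard Gaussian matrix has norm at most $3\sqrt D$ \citep{vershynin2018}. With the same probability, a standard Gaussian tensor in $(\R^D)^{\otimes3}$ has operator norm at most $C_2\sqrt D$, for an absolute constant $C_2$. The latter follows from a union bound over triples of points in a $\frac16$-net of the unit sphere.
\end{enumerate}

The following is a special case of Theorem~2 of \citet{carmon2017}. The inequality for the function value holds because the outer iterates of their method never increase the objective.

\begin{theorem}\label{thm.cdhs}
Let $\phi:\R^n\to\R$ have an $L_1$-Lipschitz gradient and $L_3$-Lipschitz third derivatives, where $1\le L_3\le L_1$. Suppose that $\phi(0)-\inf\phi\le1$ and $0<\epsilon\le1/32$. Then a deterministic method finds $x$ with $\|\nabla\phi(x)\|\le\epsilon$ and $\phi(x)\le\phi(0)$ using $\Oh(L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\log(L_1/\epsilon))$ evaluations of $\phi$ and $\nabla\phi$.
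\end{theorem}

\end{document}
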